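\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\IPS}{\mathit{IPS}}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}

\title{Deriving Additive Welfare from\\ Resource and Population Monotonicity\\ in the Anonymous Pareto Optimal Division\\ of Homogeneous Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rules that divide finitely many homogeneous divisible items among any number of players with nonnegative linear utilities. We prove that a continuous rule is Pareto optimal, anonymous, resource monotonic and population monotonic if and only if it maximizes $\sum_i f(u_i)$ for an increasing, strictly concave $f$. Without continuity, the four axioms still force the maximization of one such sum, with $f$ increasing and concave, on every finite family of problems. If instead the rule is invariant under a common change of scale, they force a power mean or the leximin order. We also show that Adjusted Winner has no Pareto optimal, resource and population monotonic extension to three players. The proofs follow the supporting hyperplanes of the Individual Pieces Set as items are added.
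\end{abstract}

\section{The Problem}

This paper is about dividing homogeneous items when both the items and the players may change. A \emph{problem} consists of a finite set $N$ of players, drawn from an infinite pool, and a finite list $A$ of items. An item is a vector $a\in\R^N_+$, where $a_i$ is its value to player $i$. The model is
\begin{description}
\item[linear] a player who receives the fraction $t_a$ of each item $a$ has utility $\sum_a t_aa_i$;
\item[unrestricted] values may be zero and need not be normalized, and a player who values no item is called \emph{null};
\item[homogeneous] two lists are the same problem if they differ only by their order, by zero items, or by cutting an item $a$ into $ta$ and $(1-t)a$.
\end{description}
We write $e_i$ for the \emph{private} item worth $1$ to player $i$ and $0$ to the others. The problem $A\oplus B$ pools the players and the items of $A$ and $B$, with unspecified values equal to zero. We write $A\le A'$ if $A'$ is obtained by adding items to $A$. For $S\subseteq N$, the problem $A|_S$ keeps all the items and only the players in $S$.

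A \emph{rule} $F$ assigns to each problem the utility vector $F(A)$ of some allocation. Any allocation with these utilities is an \emph{outcome} of $A$, and $F_S(A)$ lists the utilities of the players in $S$. We consider the following axioms.
\begin{description}
\item[Pareto Optimality (PO)] No allocation gives every player $i$ at least $F_i(A)$ and some player more.
\item[Anonymity (AN)] Renaming the players renames the coordinates of $F(A)$.
\item[Resource Monotonicity (RM)] If $A\le A'$, then $F(A)\le F(A')$.
\item[Population Monotonicity (PM)] $F_S(A)\le F(A|_S)$ for all $S\subseteq N$.
\end{description}
For the last two see \cite{mt88} and \cite{t83}. A rule is \emph{continuous} if, for fixed players and a fixed number of items, it is continuous in the values at every problem without null players.

For two players, Adjusted Winner (AW) \cite{bt96} selects the PO allocation that gives both the same fraction of their total value. This is the Kalai--Smorodinsky solution \cite{ks75}, and it satisfies all four axioms. Dall'Aglio, Di Luca and Milone \cite{ddm16} characterize and compute the corresponding equitable allocation for three players. With three players, however, that allocation violates RM (Proposition 2 in \cite{bmsy16}). It is natural to ask whether AW has a better extension and, if not, which rules do satisfy the axioms.

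Segal-Halevi and Sziklai \cite{ss19} provide a large family of examples, and theirs is the work closest to ours. They show that maximizing $\sum_i f(u_i)$, with $f$ smooth, increasing and strictly concave, gives RM and PM. They also single out the Nash product among such rules. Welfare maximization is an assumption in that characterization. Where it has been derived, the derivation rests on axioms that directly equate the solutions of different problems: consistency on all convex bargaining problems in Lensberg \cite{l87}, and independence from the subdivision of the resource in Chambers \cite{c05}.

We derive it from the inequalities RM and PM. Let $F$ satisfy PO, AN, RM and PM.
\begin{itemize}
\item For every finite family of problems there is one increasing concave $f$ such that $F$ maximizes $\sum_i f(u_i)$ on all of them (Theorem \ref{th:finite}).
\item If $F$ is continuous, a single strictly concave $f$ works for all problems. Conversely, every increasing, strictly concave $f$ defines a continuous rule with the four properties (Theorem \ref{th:cont}).
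\item If $F$ is invariant under a common change of scale, it maximizes a power mean or the leximin order (Theorem \ref{th:power}).
\end{itemize}
These proofs use zero values and arbitrarily many players. We make no claim for a bounded population or for the strictly positive values assumed in \cite{ddm16}. The question about AW has a negative answer already for three players and without AN (Theorem \ref{th:aw}). We treat it first, because it shows in a simple form the cyclic exchange that drives the general argument.

\section{Geometrical Framework}

We use the two objects whose interplay is studied in \cite{b05} and \cite{ddm16}. In this section $F$ satisfies PO, RM and PM.

\subsection{The Partition Range}

The Individual Pieces Set $\IPS(A)$, or Partition Range, is the polytope formed by the utility vectors of all allocations. A \emph{weight} is a vector $\gamma\in\R^N$ with positive coordinates, and $\gamma_ia_i$ is the \emph{bid} of player $i$ on item $a$. The maximum of $\gamma\cdot u$ over $\IPS(A)$ is
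\[
g_A(\gamma)=\sum_{a\in A}\max_{i\in N}\gamma_ia_i .
\]
An allocation attains it if and only if every item goes only to its highest bidders. We then say that $\gamma$ \emph{supports} the allocation and its utility vector. By linear programming duality, every PO point of a polytope is supported by some weight. Hence
\[
\Gamma(A)=\{\gamma:\ \gamma\cdot F(A)=g_A(\gamma)\}
\]
is nonempty. Each of its members supports every outcome of $A$.

\begin{lem}\label{lem:sep}
If $A$ and $B$ have no player in common, then $F(A\oplus B)=(F(A),F(B))$ and $\Gamma(A\oplus B)=\Gamma(A)\times\Gamma(B)$.
\end{lem}
\begin{proof}
PM gives $F(A\oplus B)\le(F(A),F(B))$. The right side is feasible, so PO gives equality. The statement on $\Gamma$ follows from $g_{A\oplus B}=g_A+g_B$.
\end{proof}

In particular, adding null players changes nothing. Thus $F_i(A\oplus B)\ge F_i(A)$ for every player $i$ of $A$, even when $B$ brings new players. We refer to this inequality as RM too.

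\subsection{The Radon-Nikodym set}

Dividing an item by the sum of its coordinates places it in a simplex, the Radon-Nikodym set. A problem is then a finite set of points of the simplex, each with a mass. We shall keep the points fixed and vary the masses.

Fix items $a^1,\dots,a^m$ and put $A_t=t_1a^1\oplus\dots\oplus t_ma^m$ for $t\in\R_+^m$. The \emph{type} of a weight is the list of its sets of highest bidders on $a^1,\dots,a^m$. For three players, the type records the position of the items relative to the disputing segments of \cite{ddm16}. Let $\Theta$ contain one weight of each type. It is a finite set and does not depend on $t$.

\begin{lem}\label{lem:types}
\begin{enumerate}[(i)]
\item Every PO point of $\IPS(A_t)$ is supported by a member of $\Theta$.
\item The map $t\mapsto F(A_t)$ is Lipschitz on $\R^m_+$.
\item Each $t^0\in\R^m_+$ has a neighborhood on which $\Gamma(A_t)\subseteq\Gamma(A_{t^0})$.
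\end{enumerate}
\end{lem}
\begin{proof}
$(i)$ Weights of the same type support the same allocations.

$(ii)$ Let $t\le t'$ and take $\gamma\in\Theta\cap\Gamma(A_t)$. The vector $F(A_{t'})-F(A_t)$ is nonnegative by RM, and its scalar product with $\gamma$ is at most $g_{A_{t'-t}}(\gamma)$. Since $\Theta$ is finite, its norm is at most a constant times $\|t'-t\|$. For general $t,t'$, compare both with their coordinatewise maximum.

$(iii)$ If $\gamma\in\Theta\setminus\Gamma(A_{t^0})$, then $\gamma\cdot F(A_t)<g_{A_t}(\gamma)$ at $t^0$, and by $(ii)$ also near $t^0$. For such $t$, no weight of the type of $\gamma$ lies in $\Gamma(A_t)$.
\end{proof}

\section{A cycle among three players}

\begin{theo}\label{th:aw}
No rule defined on the problems with at most three players satisfies PO, RM and PM and agrees with AW on the two-player problems.
\end{theo}
\begin{proof}
Suppose $F$ is such a rule. Let $A$ consist of the private items $We_1,We_2,We_3$, with $W$ large, and of
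\[
d^1=(2,1,0),\qquad d^2=(0,2,1),\qquad d^3=(1,0,2).
\]
Let $A^+=A\oplus d^4$, with $d^4=(1,4,0)$. The \emph{loss} $\ell_j$ of player $j$ is her value for everything that she does not receive. AW makes the two losses proportional to the two total values. As $W\to\infty$, it therefore tends to the PO division with equal losses. For the item $d^2$, disputed by players $2$ and $3$, the common loss is $2/3$, and the same holds for $d^3$. For the items $d^1,d^4$, disputed by players $1$ and $2$, it is $1$.

Fix a player $j$ and delete from $A^+$ the items disputed by the other two. In the remaining problem each of those two disputes items only with $j$. Divide the items of each of the two disputes as AW does in the restriction to that pair. By PM, this allocation gives the other two players at least what $F$ gives them. By PO, $F$ gives $j$ at least as much as this allocation. By RM, she is no worse off in $A^+$. So, up to terms that vanish as $W\to\infty$, the losses under $F$ in $A^+$ satisfy
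\[
\ell_1\le 5/3,\qquad \ell_2\le 5/3 .
\]
For the weight $(4,1,2)$, the second highest bids on $d^1,\dots,d^4$ are $1,2,4,4$. Hence every allocation of $A^+$ has $4\ell_1+\ell_2+2\ell_3\ge11$, and so $\ell_3\ge4/3$ up to vanishing terms. Player $3$ does not value $d^4$, so by RM the same bound holds in $A$.

The problem $A$ is cyclically symmetric, and the argument can be repeated with the roles of the players rotated. For large $W$, every player therefore loses more than $1$ in $A$. Giving $d^j$ to player $j$ makes every loss equal to $1$, which contradicts PO.
\end{proof}

For the weight $(4,1,2)$, each pair of players ties on one item. This is the pattern of the hexagonal faces {\bf (f3)} in \cite{ddm16}, where a cyclic exchange leaves everybody indifferent.

\section{Small items offered to an outsider}

From now on $F$ satisfies PO, AN, RM and PM, unless otherwise stated. Let $A$ be a problem on $N$. Let $o\notin N$ be an \emph{outsider} with a private item of value $w>0$, and let $a$ be an item on $N\cup\{o\}$ with $a_o>0$. In the problem $A\oplus we_o\oplus a/k$, the outsider receives the fraction
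\[
\sigma_k(A,w,a)=\frac{F_o(A\oplus we_o\oplus a/k)-w}{a_o/k}
\]
of the last item. By AN it does not depend on her name, and by RM it is nondecreasing in $A$. It is nonincreasing in $w$. Indeed, raising $w$ harms nobody in $N$, so if it also raised the fraction, the original outcome would not be PO.

We fix a free ultrafilter on the positive integers and take all limits in $k$ along it. Every bounded sequence then has a limit, and finitely many strict inequalities between limits hold simultaneously for infinitely many $k$. Put
\[
\sigma(A,w,a)=\lim_k\sigma_k(A,w,a).
\]
We write $\langle\alpha,\beta\rangle_i$ for the item worth $\alpha>0$ to player $i$, worth $\beta>0$ to the outsider, and worthless to the others. By AN,
\begin{equation}\label{eq:half}
\sigma(we_i,w,\langle\alpha,\alpha\rangle_i)=1/2 .
\end{equation}

\subsection{One outsider}

Within one problem, PO requires the outsider to receive all of an item that costs the others little before she receives any of an item that costs them more. The next result shows that, in the limit, this remains true when the two items are offered in \emph{different} problems.

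\begin{prop}\label{prop:probe}
Let $i\in N$, $0<w<w^+$ and $b=\langle b_i,b_o\rangle_i$. Let $a$ be an item with $a_o>0$ and suppose that, for some $r>b_i/b_o$,
\begin{equation}\label{eq:cost}
\max_{j\in N}\gamma_ja_j\ge r\gamma_ia_o\qquad\text{for all }\gamma\in\Gamma(A).
\end{equation}
Let $A^+=A\oplus\delta\,a|_N\oplus\delta e_i$, with $\delta>0$ arbitrary. If $\sigma(A,w^+,a)>0$, then $\sigma(A^+,w,b)=1$.
\end{prop}

\begin{proof}
Suppose not. Then there are $\theta>0$ and an infinite set $\mathcal K$ of integers such that
\begin{equation}\label{eq:bad}
\sigma_k(A,w^+,a)\ge\theta,\qquad \sigma_k(A^+,w,b)\le1-\theta\qquad(k\in\mathcal K).
\end{equation}
By monotonicity, both bounds also hold with $(A,w)$ as the first two arguments. We first use this to make the supporting weights oscillate. We then join two oscillating groups by a cycle of items and show that the gains from the cyclic exchange cannot be shared monotonically.

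Put $G=N\cup\{o\}$ and $B=A\oplus we_o$. Choose $b_i/b_o<s_0<s_1<r$, let $s_p=s_{p\bmod2}$, and put $c^0=\langle s_0,1\rangle_i$ and $c^1=\langle s_1,1\rangle_i$. Call $\gamma_o/\gamma_i$ the \emph{rate} of $\gamma$. If $\gamma$ supports an allocation and $\gamma|_N\in\Gamma(A)$, comparing bids gives the following.
\begin{itemize}
\item[$(*)$] The outsider receives all of $b$ if the rate exceeds $b_i/b_o$, and none of $a$ if it is below $r$. For $p=0,1$, she receives all of $c^p$ if the rate exceeds $s_p$, and none of it if the rate is below $s_p$.
\end{itemize}

\noindent{\bf Claim 1.} For every $K$ there are problems $B_0\le B_1\le\dots\le B_K$, obtained from $B$ by adding multiples of $a,b,c^0,c^1$, such that
\begin{enumerate}[a)]
\item $B_p|_N\le A^+$ and $B_p|_{\{o\}}\le w^+e_o$;
\item every $\gamma\in\Gamma(B_p)$ satisfies $\gamma|_N\in\Gamma(A)$;
\item every $\gamma\in\Gamma(B_p)$ has rate $s_p$.
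\end{enumerate}

\begin{proof}[Proof of Claim 1]
We keep the added masses so small that a) and b) hold for all problems considered. This is possible by Lemmas \ref{lem:sep} and \ref{lem:types}. By \eqref{eq:bad} and $(*)$, for large $k\in\mathcal K$ all rates in $\Gamma(B\oplus a/k)$ are at least $r$, and all rates in $\Gamma(B\oplus b/k)$ are at most $b_i/b_o$.

Let $d^p=a$ for odd $p$ and $d^p=b$ for even $p$, and put
\[
D_p=B\oplus\varepsilon c^0\oplus\varepsilon c^1\oplus d^0/k_0\oplus\dots\oplus d^p/k_p\qquad(0\le p\le K+1).
\]
Choose $k_{K+1},k_K,\dots,k_0\in\mathcal K$ in this order, each large enough given the previous ones, and finally $\varepsilon>0$ small enough. Lemma \ref{lem:types}$(iii)$ then gives $\Gamma(D_p)\subseteq\Gamma(B\oplus d^p/k_p)$ for every $p$.

Move the masses linearly from $D_p$ to $D_{p+1}$. Let $m$ be the outsider's value for her private item and all the $b$ present, plus $\varepsilon/2$ if $p$ is even or $3\varepsilon/2$ if $p$ is odd. By $(*)$, we have $F_o<m$ whenever some weight in $\Gamma$ has rate below $s_p$, and $F_o>m$ whenever one has rate above $s_p$. So the continuous function $F_o-m$ has opposite signs at the two ends. Let $B_p$ be a problem at which it vanishes. Then c) holds, and $D_p\le B_p\le D_{p+1}$.
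\end{proof}

Let $G'=N'\cup\{o'\}$ be a disjoint copy of $G$, with copies $i'$, $B'$ and $B'_q$ of $i$, $B$ and $B_q$. By AN, Claim 1 holds for the copies. We join the two groups by four items, called \emph{links}. The links $\tilde a,\tilde b,\tilde c$ are the items $a,b,c^0$ with $o$ replaced by $o'$, so they join $N$ to $o'$. The link $h$ is worth $1$ to $o$, worth $s_1$ to $i'$, and worthless to the others. For $t\in[0,1]$ and $0\le p,q\le K$, put
\[
E_{pq}(t)=B_p\oplus B'_q\oplus\frac1k\Bigl(t\tilde a\oplus(1-t)\tilde b\oplus\tau\tilde c\oplus\tau^2h\Bigr).
\]
We take $\tau>0$ small, then an even $K\ge\tau^{-6}$, and then $k\in\mathcal K$ so large that
\[
\Gamma(E_{pq}(t))\subseteq\Gamma(B_p)\times\Gamma(B'_q)\qquad\text{for all }p,q,t.
\]
All these problems are built from one finite list of items, which does not depend on $\tau$, $K$ or $k$. We apply Lemma \ref{lem:types} to that list. The constants in $O(\cdot)$ below are therefore independent of $\tau,K,k,p,q$ and $t$.

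Fix an outcome of each problem. For $H\in\{G,G'\}$, let $L$ be the part of the links that $H$ receives in a problem $E$, and put $V^H_\gamma(E)=k\,g_{L|_H}(\gamma|_H)$. We scale $\gamma$ so that $\gamma_i=1$ if $H=G$, and $\gamma_{o'}=1$ if $H=G'$. If $C$ denotes the items of $H$ other than the links, then
\[
\gamma|_H\cdot F_H(E)\le g_C(\gamma|_H)+V^H_\gamma(E)/k,
\]
with equality when $\gamma\in\Gamma(E)$. So, for two problems $E,\bar E$ with the same $C$,
\begin{equation}\label{eq:V}
V^H_\gamma(\bar E)-V^H_\gamma(E)\le k\,\gamma|_H\cdot\bigl(F_H(\bar E)-F_H(E)\bigr)\qquad(\gamma\in\Gamma(\bar E)).
\end{equation}
We always use \eqref{eq:V} with $\gamma$ a rescaled member of $\Theta$, so that $\gamma=O(1)$.

In $E_{pq}(t)$, let $y_{pq}(t)/k$ be the utility that $o'$ derives from $\tilde a,\tilde b,\tilde c$. Let $z_{pq}(t)$ be the fraction of $h$ that goes to $o$. By $(*)$, applied with $o'$ in place of $o$, player $o'$ receives some of $\tilde c$ only if she has all of $\tilde b$, and some of $\tilde a$ only if she has all of both. Hence, for $\gamma$ with $\gamma|_G\in\Gamma(B_p)$ and $\gamma|_{G'}\in\Gamma(B'_q)$ respectively,
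\begin{equation}\label{eq:formulas}
V^G_\gamma=\psi_{\gamma,t}(y)+s_p\tau^2z,\qquad V^{G'}_\gamma=y+\frac{s_1}{s_q}\tau^2(1-z).
\end{equation}
Here $\psi_{\gamma,t}$ is piecewise linear, with all slopes at most $-b_i/b_o$. Its slope is exactly $-s_0$ on the interval of values of $y$ for which $\tilde c$ is split. That interval has length $\tau$ and midpoint
\[
y^*(t)=(1-t)b_o+\tau/2 .
\]

\noindent{\bf Claim 2.} For all $p,q$ there is a $t$ with $y_{pq}(t)=y^*(t)+O(\tau^2)$.

\begin{proof}[Proof of Claim 2]
First let $\bar E=B\oplus B'_q\oplus\tilde a/k$, so that $\bar E\le E_{pq}(1)$. By PM, RM and Claim 1\,a),
\[
F_N(\bar E)\le F_N(A\oplus w^+e_{o'}\oplus\tilde a/k).
\]
By \eqref{eq:bad}, the players in $N$ can reach the right side while leaving the fraction $\theta$ of $\tilde a/k$ to $o'$. By PO, she receives at least that fraction in $\bar E$. Apply \eqref{eq:V} with $H=G'$ and $E=E_{pq}(1)$. Its right side is nonpositive by RM, so
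\[
y_{pq}(1)\ge\theta a_o-O(\tau^2).
\]

Next let $\bar E=B_p\oplus B'\oplus\tilde b/k$, so that $\bar E\le E_{pq}(0)$. By PM, RM and Claim 1\,a),
\[
F_{o'}(\bar E)\le F_{o'}(A^+\oplus we_{o'}\oplus\tilde b/k).
\]
By \eqref{eq:bad}, player $i$ receives at least the fraction $\theta$ of $\tilde b/k$ in $\bar E$. Now \eqref{eq:V} with $H=G$ gives $V^G_\gamma(E_{pq}(0))\ge\theta b_i$. The links $\tilde c$ and $h$ contribute only $O(\tau)$ to this quantity. For small $\tau$, player $i$ thus keeps part of $\tilde b$ in $E_{pq}(0)$, and $y_{pq}(0)<b_o$.

Let $\mu(t)$ be the second expression in \eqref{eq:formulas} for $E_{pq}(t)$. It equals $y_{pq}(t)+O(\tau^2)$. It is continuous in $t$, by \eqref{eq:V} applied in both directions and Lemma \ref{lem:types}$(ii)$. For small $\tau$ we have $\mu(0)<y^*(0)$ and $\mu(1)>y^*(1)$, so $\mu(t)=y^*(t)$ for some $t$.
\end{proof}

For even $p,q<K$, define
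\begin{align*}
\Delta_{pq}(t)={}&k\sum_{p'\in\{p,p+1\}}\bigl\|F_G(E_{p',q+1}(t))-F_G(E_{p',q}(t))\bigr\|_1\\
&+k\sum_{q'\in\{q,q+1\}}\bigl\|F_{G'}(E_{p+1,q'}(t))-F_{G'}(E_{p,q'}(t))\bigr\|_1 .
\end{align*}
This measures how much each group gains from the growth of the other.

\medskip
\noindent{\bf Claim 3.} There are even $p,q<K$ with $\Delta_{pq}(t)=O(\tau^3)$ for all $t$.

\begin{proof}[Proof of Claim 3]
By RM, $F_G(E_{pq}(t))$ is nondecreasing in $q$. By Lemmas \ref{lem:sep} and \ref{lem:types}$(ii)$, it stays within $O(1/k)$ of $F(B_p)$. So its increments in $q$ add up to $O(1/k)$, and the same holds for the increments of $F_{G'}$ in $p$. Thus $\sum_{p,q}\Delta_{pq}(t)=O(K)$. The sum has $K^2/4$ terms, so one of them has $\int_0^1\Delta_{pq}=O(1/K)$. This term is nonnegative and has Lipschitz constant $O(1)$ in $t$. Its maximum is therefore $O(K^{-1/2})=O(\tau^3)$.
\end{proof}

Take $p,q$ from Claim 3 and then $t$ from Claim 2. Relabel the four corners of the square $\{p,p+1\}\times\{q,q+1\}$ as $00,01,10,11$, which preserves parities. Apply \eqref{eq:V} in both directions along each side, with $H=G$ when the second index changes and $H=G'$ when the first does. The right sides are $O(\tau^3)$. By \eqref{eq:formulas}, all four values of $y$ are within $O(\tau^2)$ of $y^*(t)$. For small $\tau$, the link $\tilde c$ is therefore split at all four corners, and their supporting weights satisfy $\gamma_{o'}=s_0\gamma_i$.

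At corner $pq$, the bids of $o$ and $i'$ on $h$ are then $s_p\gamma_i$ and $(s_0s_1/s_q)\gamma_i$. Hence
\[
z_{00}=0,\qquad z_{11}=1 .
\]
Since the slope of $\psi_{\gamma,t}$ is now known to be $-s_0$, the same inequalities show that
\begin{itemize}
\item $y-(s_p/s_0)\tau^2z$ changes by $O(\tau^3)$ when $p$ is fixed and $q$ changes;
\item $y-(s_1/s_q)\tau^2z$ changes by $O(\tau^3)$ when $q$ is fixed and $p$ changes.
\end{itemize}
Along the path $00\to01\to11$, both coefficients equal $1$. Along $00\to10\to11$, both equal $s_1/s_0$. Thus
\[
y_{11}-y_{00}=\tau^2+O(\tau^3)\qquad\text{and}\qquad y_{11}-y_{00}=\frac{s_1}{s_0}\tau^2+O(\tau^3).
\]
For small $\tau$ this is a contradiction.
\end{proof}

\subsection{Many outsiders}

One outsider has a negligible effect on the players in $N$, but a crowd of outsiders can take away a whole bundle. This lets us compare a player in $A$ with a player who has only a private item.

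\begin{lem}\label{lem:crowd}
Let $A$ be a problem on $N$, let $i\in N$ and let $P,w>0$.
\begin{enumerate}[(i)]
\item If $b=\langle b_i,b_o\rangle_i$ satisfies $\sigma(A,w,b)=1$ and $\sigma(Pe_i,w,b)=0$, then $F_i(A)\ge P$.
\item Let $\kappa>0$. For each item $a$ of $A$ with $a_i>0$, let $\hat a$ be its extension with value $\kappa a_i$ to the outsider. If $\sigma(A,w,\hat a)=0$ and $\sigma(Pe_i,w,\langle a_i,\kappa a_i\rangle_i)=1$ for all these items, then $F_i(A)\le P$.
\end{enumerate}
\end{lem}
\begin{proof}
$(i)$ Let $R_k$ be the problem with player $i$ and $\lfloor kP/b_i\rfloor$ outsiders, each with a private item of value $w$ and her own copy of $b/k$. Its restriction to $i$ and one outsider $o$ is at most $Pe_i\oplus we_o\oplus b/k$. By PM and RM, each outsider receives at most the fraction $\sigma_k(Pe_i,w,b)$ of her copy. Hence $F_i(R_k)\to P$.

In $A\oplus R_k$, by RM, each outsider receives at least the fraction $\sigma_k(A,w,b)$ of her copy. So the total value that $i$ draws from the copies tends to $0$. For $\gamma\in\Gamma(A)$ this gives $\lim\gamma\cdot F_N(A\oplus R_k)\le\gamma\cdot F(A)$. Since $F_N(A\oplus R_k)\ge F(A)$, it follows that $F_N(A\oplus R_k)\to F(A)$. Finally, $F_i(A\oplus R_k)\ge F_i(R_k)$ by RM.

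$(ii)$ Form $A_k$ from $A$ by replacing each item $a$ with $a_i>0$ by $k$ copies of $\hat a/k$. Each copy has its own outsider, with a private item of value $w$. The restriction of $A_k$ to $N$ and one outsider $o$ is at most $A\oplus we_o\oplus\hat a/k$. By PM and RM, she receives at most the fraction $\sigma_k(A,w,\hat a)$ of her copy. So $N$ keeps a fraction tending to $1$ of each item of $A$, and divides what it keeps in a PO way.

By Lemma \ref{lem:types}$(i)$, there are weights $\gamma^k$ in a fixed finite set with $g_A(\gamma^k)-\gamma^k\cdot F_N(A_k)\to0$. Since $A_k|_N=A$, PM gives $F_N(A_k)\le F(A)$. Together these imply $F_N(A_k)\to F(A)$.

Now let $R_k$ be the restriction of $A_k\oplus Pe_i$ to $i$ and all the outsiders. By RM and PM, $F_i(A_k)\le F_i(R_k)$. By RM, each outsider receives in $R_k$ at least the fraction $\sigma_k(Pe_i,w,\langle a_i,\kappa a_i\rangle_i)$ of her copy. Hence $F_i(R_k)\to P$.
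\end{proof}

\section{The priorities of a rule as a graph}

\begin{defin}
A triple $(x,y,\rho)$, with $x,\rho>0$ and $y\ge0$, is an \textbf{observation} if there are a problem $A$ and players $l,i$ such that $F_l(A)=x$, $F_i(A)=y$ and $\gamma_l\ge\rho\gamma_i$ for all $\gamma\in\Gamma(A)$.
\end{defin}

An observation says that, on one occasion, the rule weighted a player with utility $x$ at least $\rho$ times as much as a player with utility $y$. Such a priority carries over to two players with private items.

\begin{lem}\label{lem:transfer}
Let $(x,y,\rho)$ be an observation. If $0<w<x$, $P>y$ and $0<\beta<\rho$, then $\sigma(Pe_i,w,\langle\beta,1\rangle_i)>0$.
\end{lem}
\begin{proof}
Let $A,l,i$ be as in the definition. Choose $w<w_1<Q<Q'<x$, and $\kappa>1$ with $\rho/\kappa>\beta$. For any $\alpha>0$, apply Proposition \ref{prop:probe} to the problem $Qe_l$, with $a=\langle\alpha,\alpha\rangle_l$, $r=1$ and $w^+=Q$. By \eqref{eq:half}, it gives
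\[
\sigma(Q'e_l,w_1,\langle\alpha,\kappa\alpha\rangle_l)=1 .
\]
Since $F_l(A)>Q'$, Lemma \ref{lem:crowd}$(ii)$ for player $l$ shows that some item $a$ of $A$ has $\sigma(A,w_1,\hat a)>0$, where $\hat a_o=\kappa a_l>0$. For $\gamma\in\Gamma(A)$,
\[
\max_{j\in N}\gamma_ja_j\ge\gamma_la_l\ge(\rho/\kappa)\gamma_i\hat a_o .
\]
Proposition \ref{prop:probe}, with $r=\rho/\kappa$ and $w^+=w_1$, now gives $\sigma(A^+,w,\langle\beta,1\rangle_i)=1$ for every $\delta>0$. For small $\delta$ we have $F_i(A^+)<P$, by Lemma \ref{lem:types}$(ii)$. The result follows from Lemma \ref{lem:crowd}$(i)$ applied to $A^+$.
\end{proof}

\begin{prop}\label{prop:cycle}
Let $(x_t,y_t,\rho_t)$, $t=1,\dots,m$, be observations with $y_t<x_{t+1}$ for $t<m$ and $y_m<x_1$. Then $\rho_1\cdots\rho_m\le1$.
\end{prop}
\begin{proof}
First let $m=1$ and suppose $\rho_1>1$. Choose $y_1<P<w<w^+<x_1$ and $1<\beta<\rho_1$. By Lemma \ref{lem:transfer}, $\sigma(Pe_i,w^+,\langle\beta,1\rangle_i)>0$. Proposition \ref{prop:probe}, with $r=\beta$, then gives $\sigma(we_i,w,\langle1,1\rangle_i)=1$. This contradicts \eqref{eq:half}.

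In general, suppose that the product exceeds $1$. Choose $0<\beta_t<\rho_t$ with $\beta_1\cdots\beta_m>1$. Choose $w_t\in(y_{t-1},x_t)$ for $2\le t\le m$, and $y_m<w_{m+1}<w_1<x_1$. Take players $1,\dots,m+1$, and let $d^t$ be worth $1$ to player $t$, worth $\beta_t$ to player $t+1$, and worthless to the others. By Lemma \ref{lem:transfer} and AN, there are arbitrarily small $\varepsilon_t>0$ such that player $t$ obtains $w_t+\eta_t$, with $\eta_t>0$, in the two-player problem
\[
w_te_t\oplus w_{t+1}e_{t+1}\oplus\varepsilon_td^t .
\]
Choose them in the order $\varepsilon_m,\dots,\varepsilon_1$, so that $w_{m+1}+\varepsilon_m\beta_m<w_1$ and $\varepsilon_{t-1}\beta_{t-1}<\eta_t$.

Let $C$ consist of all the items $w_te_t$ and $\varepsilon_td^t$. By RM, each player $t\le m$ obtains at least $w_t+\eta_t$ in $C$, so she must receive part of $d^t$. Every $\gamma\in\Gamma(C)$ therefore satisfies $\gamma_t\ge\beta_t\gamma_{t+1}$. Thus $(F_1(C),F_{m+1}(C),\beta_1\cdots\beta_m)$ is an observation, and $F_{m+1}(C)<w_1<F_1(C)$. This contradicts the case $m=1$.
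\end{proof}

To an outcome of a problem we attach a directed graph on its players. Whenever $l$ receives part of an item $a$ and $a_i>0$, we draw a \emph{holding arc} from $l$ to $i$ with label $a_i/a_l$. Here $a_l>0$ by PO. A weight $\gamma$ supports the outcome if and only if $\gamma_l\ge\lambda\gamma_i$ for each holding arc $l\to i$ with label $\lambda$. The label of a walk is the product of the labels of its arcs. A nonempty walk from $l$ to $i$ with label $\rho$ yields the observation $(F_l(A),F_i(A),\rho)$.

\section{Characterizations}

Below, ``increasing'' means strictly increasing, and sums of the form $\sum_if(u_i)$ run over the players who are not null. By Lemma \ref{lem:sep} we may delete the others. The passage from a condition on cycles to a concave function is the classical one of Afriat \cite{a67} and Rockafellar (Section 24 in \cite{r70}).

\subsection{Arbitrary rules}

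\begin{theo}\label{th:finite}
Let $F$ satisfy PO, AN, RM and PM. For every finite family of problems there is an increasing concave $f:[0,\infty)\to\R$ such that, for each $A$ in the family, $F(A)$ maximizes $\sum_if(u_i)$ over $\IPS(A)$.
\end{theo}
\begin{proof}
Choose an outcome of each problem and take the disjoint union of their graphs. Let $u_j$ be the utility at vertex $j$. Add an arc $j\to j'$ with label $1$ whenever $u_j<u_{j'}$.

Every cycle has label at most $1$. For a cycle of holding arcs, this is true because the outcome has a supporting weight. The added arcs alone form no cycle. In any other cycle, the maximal runs of holding arcs yield observations to which Proposition \ref{prop:cycle} applies.

Let $\gamma_j$ be the largest label of a walk that starts at $j$, the empty walk having label $1$. These weights support all the chosen outcomes, and $u_j<u_{j'}$ implies $\gamma_j\ge\gamma_{j'}$. Let $f$ be piecewise linear with breakpoints at the numbers $u_j$. Give it slope $\min\{\gamma_j:u_j=v\}$ just to the right of a breakpoint $v$, and slope $\max_j\gamma_j$ to the left of the first breakpoint. Then $f$ is increasing and concave, and $\gamma_j$ is a supergradient of $f$ at $u_j$. For each problem $A$ of the family and each $v\in\IPS(A)$,
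\begin{equation}\label{eq:super}
\sum_jf(v_j)\le\sum_jf(u_j)+\gamma\cdot(v-u)\le\sum_jf(u_j).\qedhere
\end{equation}
\end{proof}

None of the four axioms can be dropped. In the problem with items $(10,0)$ and $(1,2)$, every increasing concave $f$ assigns the whole second item to player $2$. Each of the following rules gives some of it to player $1$, and violates only the axiom named:
\begin{itemize}
\item equal division of every item (PO);
\item serial dictatorship led by player $1$ (AN);
\item leximin in normalized utilities, which extends AW and the solution of \cite{ddm16} (RM; see \cite{ss19});
\item giving each private item to the player who values it and maximizing the Nash product on the remaining items alone (PM).
\end{itemize}

The form of the conclusion cannot be improved either. Giving each item in equal parts to those who value it most satisfies the four axioms. On the items $(1,0)$ and $(1,1)$ it maximizes no strictly concave sum. The leximin rule, which maximizes the smallest utility, then the next smallest, and so on, also satisfies the four axioms \cite{ss19}. With items $(2,0)$, $(0,1)$ and $(1,\eta)$ it gives the last one to player $2$ for all small $\eta>0$, and no single increasing concave $f$ does that.

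\subsection{Continuous rules}

For $f$ defined on $(0,\infty)$, we let $f(0)\in[-\infty,\infty)$ be its limit at $0$.

\begin{theo}\label{th:cont}
A rule is continuous and satisfies PO, AN, RM and PM if and only if there is an increasing, strictly concave $f:(0,\infty)\to\R$ such that, for every problem $A$, the vector $F(A)$ maximizes $\sum_if(u_i)$ over $\IPS(A)$.
\end{theo}
\begin{proof}
Let $F$ be continuous and satisfy the axioms. For all $v,v'>0$ there is an observation with $x>v$ and $y<v'$. To see this, take the items $(v,0)$, $(0,v'/2)$ and $(1,\eta)$. For $\eta=0$, player $1$ receives all of the third item. By continuity she receives part of it for small $\eta>0$.

For $v>0$, let $\varphi(v)$ be the supremum of $\rho_1\cdots\rho_m$ over all sequences of observations with
\[
v<x_1,\qquad y_t<x_{t+1}\quad(t<m),\qquad y_m<1 .
\]
Such sequences exist, so $\varphi(v)>0$. One fixed observation with $x>1$ and $y<v$ closes each of them into a cycle, so $\varphi(v)<\infty$ by Proposition \ref{prop:cycle}. The function $\varphi$ is nonincreasing. Putting an observation $(x,y,\rho)$ in front of a sequence shows that $\varphi(v)\ge\rho\varphi(v')$ whenever $v<x$ and $v'>y$. In terms of one-sided limits,
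\begin{equation}\label{eq:phi}
\varphi(x-)\ge\rho\,\varphi(y+).
\end{equation}
Put $f(v)=\int_1^v\varphi$. This function is increasing and concave.

Take an outcome of a problem $A$ without null players, and let $u=F(A)$. Every player is the head of a holding arc. So $\varphi(u_j+)$ is finite by \eqref{eq:phi}, even if $u_j=0$. Let $\gamma_l$ be the maximum of $\rho\,\varphi(u_j+)$ over all walks of holding arcs from $l$, including the empty one, where $\rho$ is the label of the walk and $j$ is its end. Then $\gamma$ supports the outcome and $\gamma_l\ge\varphi(u_l+)$. If $u_l>0$, then \eqref{eq:phi} gives $\gamma_l\le\varphi(u_l-)$. Thus $\gamma_l$ is a supergradient of $f$ at $u_l$, and \eqref{eq:super} shows that $u$ is a maximizer.

Suppose that $f$ were affine on an interval $[v,v+2\varepsilon]$ with $v,\varepsilon>0$. Take the items $(v,0)$, $(0,v)$ and $\varepsilon(1,1+\eta)$, with $|\eta|<1$. The third item would go entirely to player $1$ for $\eta<0$ and entirely to player $2$ for $\eta>0$, against continuity. So $f$ is strictly concave.

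For the converse, RM and PM are proved in \cite{ss19} when $f$ is smooth. We give an argument that allows kinks. The sum is finite at equal division, so the maximizer $u$ exists and is unique. PO and AN are clear. If problems converge to one without null players, any limit of their optimal allocations is optimal for it, and uniqueness gives continuity. By the optimality condition for concave programs (Theorem 27.4 in \cite{r70}), $u$ is supported by a weight $\gamma$ whose coordinates are supergradients of $f$ at the $u_j$.

Let $A'$ be obtained from $A$ by adding items or deleting players, and let $u',\gamma'$ be the corresponding vectors. Among the remaining players who are not null in $A$, let $S$ be the set of those with $\gamma'_j>\gamma_j$. By strict concavity, $u'_j\le u_j$ on $S$, and $S$ contains every remaining player with $u'_j<u_j$. Suppose a member of $S$ receives part of an item in $A$. Her bid on it was highest and has risen, while no bid on it from outside $S$ has risen. So in $A'$ the whole item goes to $S$. The members of $S$ could therefore redistribute what they hold in $A'$ and obtain at least $u_S$. By PO, $u'_S=u_S$, and nobody is worse off.
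\end{proof}

\subsection{Power means and the equitable allocation}

\begin{theo}\label{th:power}
Let $F$ satisfy PO, AN, RM and PM.
\begin{enumerate}[(i)]
\item Suppose that $F(\lambda A)=\lambda F(A)$ for all $\lambda>0$, where $\lambda A$ has all values multiplied by $\lambda$. Then either $F$ is the leximin rule, or there is one $p\le1$ such that $F$ maximizes $\sum_iu_i^p/p$ in every problem. For $p=0$ the sum is read as $\sum_i\log u_i$.
\item Suppose that two players with a single item, valued by both, always receive equal utilities. Then $F$ is the leximin rule.
\end{enumerate}
\end{theo}
\begin{proof}
We first show that $F$ is the leximin rule if all observations have $x\le y$. Let $u=F(A)$ have distinct values $v_1<v_2<\dots$, and put $S_t=\{j:u_j\le v_t\}$. No holding arc enters $S_t$ from outside, so $S_t$ receives every item that its members value. Hence $u_{S_t}$ is PO in $\IPS(A|_{S_t})$. Suppose that the leximin vector $u^*$ agrees with $u$ on $S_{t-1}$, where $S_0=\varnothing$. Then its other coordinates are at least $v_t$. So $u^*\ge u$ on $S_t$, and equality follows. By induction, $u^*=u$.

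$(i)$ If $(x,y,\rho)$ is an observation, so is $(\lambda x,\lambda y,\rho)$. Observations with $\prod_t(y_t/x_t)<1$ can be rescaled separately so as to satisfy the hypothesis of Proposition \ref{prop:cycle}. Therefore
\begin{equation}\label{eq:prod}
\prod_t(y_t/x_t)<1\quad\Longrightarrow\quad\prod_t\rho_t\le1 .
\end{equation}
If all observations have $\rho\le1$, each item goes to players who value it most, and $p=1$ works.

Otherwise some observation has $\rho>1$. Repeating it many times in \eqref{eq:prod} shows that no observation has $y=0$. In particular, all players who are not null have positive utility. By \eqref{eq:prod}, no nonnegative rational combination of the points $(\log(y/x),\log\rho)$ lies in the open quadrant $(-\infty,0)\times(0,\infty)$. The convex cone that they generate therefore misses the quadrant. Separating the two sets gives $\alpha,\beta\ge0$, not both zero, such that every observation satisfies
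\[
\beta\log\rho\le\alpha\log(y/x).
\]
If $\beta=0$, then $x\le y$ always, and $F$ is the leximin rule. If $\beta>0$, put $p=1-\alpha/\beta$. Then $x^{p-1}\ge\rho\,y^{p-1}$ for every observation. So the weights $F_j(A)^{p-1}$ support every outcome of $A$, and \eqref{eq:super} completes the proof.

$(ii)$ The single item $(v+v/\lambda,\,v+\lambda v)$ yields the observation $(v,v,\lambda)$, for any $v,\lambda>0$. If an observation $(x,y,\rho)$ had $y<x$, taking $y<v<x$ and $\lambda>1/\rho$ would contradict Proposition \ref{prop:cycle}.
\end{proof}

When all values are positive, the leximin rule gives all players the same utility. For three players with positive normalized values, the rule in $(ii)$ therefore returns the Pareto optimal equitable allocation computed in \cite{ddm16}. It escapes Theorem \ref{th:aw} because it does not normalize the values again when an item is added.

\end{document}
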